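\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\par\noindent{\bf Proof.} }{\hfill$\scriptstyle\blacksquare$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\title{On the selection of the sparsest Nash--Wardrop equilibria by imitative logit dynamics with a positive floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section[Beckmann model with imitating players]{Beckmann model with imitating players\footnote{The model comes from \cite{BMW} and the dynamics from \cite{GN}.}}

Take a finite directed graph with edge set $E$ (parallel edges are allowed) and a finite set $W$ of correspondences, that is, origin--destination pairs. A correspondence $w$ has a rational demand $d_w>0$ and a finite set of routes $P_w$. No route repeats an edge, and $P$ is the disjoint union of the sets $P_w$. The feasible flows form the set
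\[
X=\Big\{x\in\mathbb R_+^P:\ \sum_{p\in P_w}x_p=d_w,\ w\in W\Big\}.
\]
Let $\Theta=(\delta_{ep})$ be the edge--route incidence matrix. The edge loads are $y=\Theta x$, and the contribution of $w$ to them is $y_e^w=\sum_{p\in P_w}\delta_{ep}x_p$. Throughout, the edge costs $\tau_e$ are $C^2$ functions with $\tau_e'>0$ on $[0,\sum_wd_w]$. The cost of route $p$ is $G_p(x)=\sum_e\delta_{ep}\tau_e(y_e)$.

The Nash--Wardrop equilibria minimize $\Psi(x)=\sum_e\int_0^{y_e}\tau_e(z)\,dz$ over $X$. They all have the same loads $y^*$, and they form the polytope
\[
X^*=\{x\ge0:\ Ax=b\},\qquad Ax=\Big(\Theta x,\ \Big(\sum_{p\in P_w}x_p\Big)_{w\in W}\Big),\qquad b=(y^*,d).
\]
The customary way to choose a point of $X^*$ is to maximize entropy \cite{RMH}. Gasnikova and Nagapetyan \cite{GN} object to this choice on dynamical grounds. They state that under their imitative rule the limit depends on the starting point, and that many of its coordinates may vanish.

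We ask what remains of this dependence when the players are finitely many. Their random choices then keep moving the flow along $X^*$, and the starting point is forgotten. \emph{Which equilibria are seen in the long run, and with what probabilities?} We shall see that, for a large population and a positive floor in the rule, they are exactly the equilibria with the fewest routes, and we shall compute the probabilities.

Let correspondence $w$ consist of $Nd_w$ players, where $N$ makes all these numbers integers. A state is a vector $k\in\Omega=NX\cap\mathbb Z^P$ of route counts, and we always write $x=k/N$. At step $n$ each player, independently of the others, revises with probability $\gamma_n\in(0,1]$, where
\[
\sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^2<\infty .
\]
A revising player of $w$ takes the route $q\in P_w$ with probability
\begin{equation}\label{rule}
\frac{\varphi(k_q)e^{-G_q(x)/T}}{Z_w(k)},\qquad Z_w(k)=\sum_{p\in P_w}\varphi(k_p)e^{-G_p(x)/T}.
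\end{equation}
Here $T>0$ is the temperature, and the imitation factor is
\[
\varphi(0)=\eps>0,\qquad \varphi(j)=j+\theta\quad(j\ge1),\qquad\theta\ge0 .
\]
For $\theta=0$ and $\eps\le1$ we have $\varphi(j)=\max\{j,\eps\}$. This is the rule of \cite{GN}, with its floor $1/n$ held at the level $\eps$. For $\eps=\theta>0$, each route has $\theta$ committed role models who do not add to congestion (compare \cite{S12}).

For fixed $N$, the transition matrix of step $n$ is $\exp(\gamma_n\mathcal L)+O(\gamma_n^2)$. The generator $\mathcal L$ is irreducible and performs the \emph{move} $k\to k'=k-\one_p+\one_q$, for distinct $p,q\in P_w$, at the rate
\[
\lambda(k,k')=k_p\,\varphi(k_q)e^{-G_q(x)/T}/Z_w(k).
\]
The errors $O(\gamma_n^2)$ are summable and $\sum\gamma_n=\infty$. Hence, from every initial state, the law of $k(n)$ converges to the stationary distribution $\pi_N$ of $\mathcal L$.

\begin{remark}
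With finitely many players the floor cannot be left at $1/n$. Since $\sum\gamma_n/n<\infty$, empty routes would be entered only finitely often. The comparison above, with $\eps=\theta=0$, then shows that each correspondence ends up on a single route. We therefore read the convergence theorems of \cite{GN} as statements about an infinite population.
\end{remark}

We study $\pi_N$ as $N\to\infty$, with the network, the demands, $T$ and $\theta$ fixed. The floor may depend on $N$, subject to
\begin{equation}\label{floor}
\exp(-N^{1/10})\le\eps=O(1).
\end{equation}
Thus time tends to infinity before the population does. We do not treat constant $\gamma_n$, and we do not estimate the time needed to approach $\pi_N$.

\section{Equilibrium selection}

Write $A_p$ for the columns of $A$, and $\rho(S)$ for the rank of $A_S=(A_p)_{p\in S}$. Put
\[
\kappa_e=\tau_e'(y_e^*),\qquad Q(x)=\frac12\sum_{e\in E}\kappa_e\sum_{w\in W}\frac{(y_e^w)^2}{d_w}.
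\]
Let $s$ be the least number of routes used by an equilibrium, and let $X^0$ be the set of equilibria that use $s$ routes. We call them \emph{sparsest}. They are the decompositions of $y^*$ into the fewest routes that meet the demands.

Let $v\in X^0$ have support $S$. The columns of $A_S$ are independent, since otherwise we could move along $\ker A_S$ until a coordinate vanishes. So $v$ is a vertex of $X^*$, and $X^0$ is finite. Let $J(v)$ be the set of routes $p\notin S$ with $A_p\in\operatorname{span}A_S$. Choose a route $p_w\in S\cap P_w$ for each $w$, put $\xi^q=\Theta(\one_q-\one_{p_w})$ for the other routes $q\in S\cap P_w$, and set
\[
D(v)=\det\Big(\sum_e\kappa_e\xi^q_e\xi^{q'}_e\Big)_{q,q'}>0 .
\]
This determinant has order $s-|W|$ and does not depend on the choice of the $p_w$. An empty determinant equals $1$.

\begin{theorem}\label{th1}
Let $\theta=0$ and let \eqref{floor} hold. For $v\in X^0$ put
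\[
\cW_N(v)=\left(\frac{2+2\eps\ln N}{2+\eps\ln N}\right)^{|J(v)|}\frac{e^{-Q(v)/T}}{\sqrt{D(v)}\ \prod_{p:\,v_p>0}v_p}.
\]
Then, for every sufficiently small fixed $\delta>0$ and every $v\in X^0$,
\[
\pi_N\big(|x-v|<\delta\big)=\frac{\cW_N(v)}{\sum_{v'\in X^0}\cW_N(v')}+o(1),\qquad N\to\infty .
\]
In particular, $\pi_N$ concentrates on the sparsest equilibria. If also $\eps\ln N\to0$, then with probability tending to one exactly $s$ routes carry any player at all.
\end{theorem}

For $\theta>0$ the selected objects are faces of $X^*$. Call $S\subset P$ a \emph{support} if the set $F_S=\{x\in X^*:\operatorname{supp}x=S\}$ is nonempty. Then $F_S$ is the relative interior of a face of dimension $|S|-\rho(S)$. Call a support \emph{optimal} if it maximizes
\[
\theta|S|-\rho(S)=\dim F_S-(1-\theta)|S|
\]
among all supports.

\begin{theorem}\label{th2}
Fix $\theta>0$ and $\eps>0$, and suppose that no optimal support strictly contains another. Then the law of $x$ under $\pi_N$ converges weakly to a probability measure
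\[
\sum_{S\ \mathrm{optimal}}c_S\,e^{-Q(x)/T}\prod_{p\in S}x_p^{\theta-1}\,d_Sx,\qquad c_S>0,
\]
where $d_Sx$ is Lebesgue measure on $F_S$ (a unit mass if $F_S$ is a point).
\end{theorem}

The hypothesis excludes only finitely many $\theta$, because nested optimal supports $S\subsetneq S'$ force $\theta=(\rho(S')-\rho(S))/(|S'|-|S|)$. It always holds for $\theta\ge1$, where the only optimal face is $X^*$ itself.

\medskip
\textbf{Example 1 (two routes out of $2^r$).}
A unit demand crosses $r\ge2$ consecutive sections, each made of two identical parallel edges. The routes are the points of $\{\pm1\}^r$, and the equilibria are the distributions on this cube with mean zero. Entropy selects the uniform distribution on all $2^r$ routes. By Theorem~\ref{th1}, imitation with $\theta=0$ selects two opposite routes, and the $2^{r-1}$ such pairs are equally likely. The other vertices of $X^*$, such as the uniform distribution on the four even routes for $r=3$, have limiting probability zero.

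If a support spans a subspace of dimension $t$, then $\rho(S)=t+1$ and $|S|\le2^t$. For $\theta>0$ the function $\theta2^t-t-1$ is strictly convex, so only $t=1$ and $t=r$ can be optimal. Theorem~\ref{th2} gives a jump at
\[
\theta_c=\frac{r-1}{2^r-2}.
\]
The limiting flow uses two routes for $\theta<\theta_c$, and all $2^r$ routes for $\theta>\theta_c$.

\medskip
\textbf{Example 2 (the role of the temperature).}
Two correspondences with demands $1$ and $2$ reach, by private edges, a common pair of parallel edges with costs $y+3-a$ and $y+a$, where $1<a<2$. Then $X^*$ is the segment with ends $v=(1,0;\,a-1,3-a)$ and $v'=(0,1;\,a,2-a)$. Entropy makes both correspondences split in the same proportion. Under Theorem~\ref{th1} the first correspondence does not split at all. The odds of $v$ against $v'$ tend to
\[
\frac{a(2-a)}{(a-1)(3-a)}\,\exp\frac{a-3/2}{T}.
\]
They depend on $T$, although every route has the same cost at $v$ as at $v'$.

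\medskip
Both theorems rest on the following approximation. Put $\Phi=\Psi-\min_X\Psi$ and
\[
m(0)=1,\qquad m(j)=\frac{\varphi(0)\cdots\varphi(j-1)}{j!}=\frac{\eps\,\Gamma(j+\theta)}{\Gamma(1+\theta)\,j!}\quad(j\ge1).
\]

\begin{theorem}\label{th3}
Let $\theta\ge0$ and let \eqref{floor} hold. Let $\nu_N$ be the probability measure on $\Omega$ proportional to
\[
\tilde\nu(k)=\exp\Big(-\frac{N\Phi(x)+Q(x)}{T}\Big)\prod_{p\in P}m(k_p).
\]
Then $\|\pi_N-\nu_N\|_{TV}\to0$.
\end{theorem}

This formula shows where entropy is lost. Without imitation ($\varphi\equiv1$) we would have $m(j)=1/j!$, and Stirling's formula would produce entropy. Imitation with $\theta=0$ replaces $1/j!$ by $\eps/j$.

The closest earlier results are the following. Li, Wang, Feng, Xie and Nie \cite{Li} prove that deterministic cumulative logit learning selects the Kullback--Leibler projection of its starting point onto $X^*$. From a uniform start this is the entropy maximizer. The finite-population Gibbs law studied by Qiao and Sun \cite{QS}, which involves no imitation, concentrates on the entropy-regularized equilibrium. Mertikopoulos and Moustakas \cite{MM} prove that replicator orbits converge to points of $X^*$. They also estimate the invariant measure under random delays, but only in networks without redundant routes, where $X^*$ is a point.

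Imitation in finite populations is studied in \cite{Ack,ZCF}, and its stationary laws in two-strategy games in \cite{FI,S12}. Reversible imitative exponential protocols in potential games appear in \cite{S10}, and the cancellation that opens the proof of Lemma~\ref{balance} is the same as there. Selection by the value of the potential cannot distinguish points of $X^*$, since $\Psi$ is constant on it. That sampling noise can select along a continuum of rest points is known in biology \cite{Con}. The threshold in Example~1 resembles the transitions of Dirichlet priors in overfitted Bayesian mixtures \cite{RM,WW}. We know of no earlier result that finds the limiting stationary law of an imitative rule on $X^*$ for general networks.

\section[Proof of Theorem 3]{Proof of Theorem \ref{th3}\footnote{The path argument in Lemma~\ref{poincare} is the standard one of \cite{DS}. Testing an equation against truncations of its solution, as in Lemma~\ref{level}, is an idea from elliptic theory \cite{St}.}}

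With several correspondences $\mathcal L$ is in general not reversible, because $Z_w$ depends on the players outside $w$. We construct a measure $\mu$ that nearly satisfies detailed balance. This alone is not enough, because the chain may pass between vertices very slowly. We therefore show that $\ln(\pi_N/\mu)$ is nearly constant on each of a small number of cells, and that these constants cannot be far apart.

Below, $N$ is large, and $c,C$ denote positive constants independent of $N$ and of $\eps$ in the range \eqref{floor}. Let $G_w^*$ be the least cost of a route of $w$ at equilibrium, and let $g_p\ge0$ be the excess of the equilibrium cost of $p\in P_w$ over $G_w^*$. Put $R=\{p:g_p=0\}$; every support lies in $R$. Taylor's formula gives, on $X$,
\begin{equation}\label{taylor}
\begin{aligned}
\Phi(x)&=\sum_pg_px_p+\frac12\sum_e\kappa_e(y_e-y_e^*)^2+O(|y-y^*|^3),\\
\Phi(x)&\ge\sum_pg_px_p+c|Ax-b|^2 .
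\end{aligned}
\end{equation}
Hence $|y-y^*|+\sum_{p\notin R}x_p=O(\sqrt\Phi)$. For $p\in P_w$ it follows that
\begin{equation}\label{Z}
\begin{aligned}
\varphi(k_p)e^{-G_p(x)/T}&=Ne^{-G_w^*/T}\big(x_p+O(\sqrt\Phi+1/N)\big),\\
Z_w(k)&=Ne^{-G_w^*/T}\big(d_w+O(\sqrt\Phi+1/N)\big).
\end{aligned}
\end{equation}
Also $Z_w\asymp N$ on all of $\Omega$. Define
\[
U(x)=\sum_e\kappa_e(y_e-y_e^*)\Big(\frac12+\sum_w\frac{y_e^w}{d_w}\Big)-Q(x),
\]
and let $\mu$ be the probability measure on $\Omega$ with
\[
\mu(k)\propto\exp\Big(\frac{U(x)-N\Phi(x)}T\Big)\prod_wZ_w(k)\prod_pm(k_p).
\]
Some state has $N\Phi\le C$, and the factors other than $e^{-N\Phi/T}$ lie between $(N/\eps)^{-C}$ and $(N/\eps)^C$. Therefore
\begin{equation}\label{tail}
\mu(\Phi>t)+\nu_N(\Phi>t)\le(N/\eps)^Ce^{-Nt/T},\qquad t>0 .
\end{equation}
So both measures concentrate on $\{\Phi\le N^{-1/2}\}$. There, by \eqref{Z}, their ratio is a constant times $1+o(1)$. It remains to prove that $\|\pi_N-\mu\|_{TV}\to0$.

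\begin{lemma}\label{balance}
For every move $k\to k'$,
\[
\omega(k,k'):=\ln\frac{\mu(k)\lambda(k,k')}{\mu(k')\lambda(k',k)}=O\Big(\frac{\sqrt{\Phi(x)}}N+\frac1{N^2}\Big).
\]
\end{lemma}
\begin{Proof}
Let $k'=k-\one_p+\one_q$ with $p,q\in P_w$. Put $x'=k'/N$ and $\eta_e=\delta_{eq}-\delta_{ep}$. Since $(j+1)m(j+1)=\varphi(j)m(j)$, the factors $m$ cancel against $k_p\varphi(k_q)$ and $k'_q\varphi(k'_p)$. The factors $Z_w$ cancel as well, and we are left with
\begin{align*}
T\omega={}&\big[N\Phi(x')-N\Phi(x)-G_q(x)+G_p(x')\big]\\
&-T\sum_{w'\ne w}\ln\frac{Z_{w'}(k')}{Z_{w'}(k)}-\big[U(x')-U(x)\big].
\end{align*}
Up to $O(N^{-2})$, the first bracket equals
\[
\frac1N\sum_e\tau_e'(y_e)\Big(\frac{\eta_e^2}2+\delta_{ep}\eta_e\Big)=\frac1{2N}\sum_e\tau_e'(y_e)\eta_e .
\]
Here we used $\eta_e^2+2\delta_{ep}\eta_e=\delta_{eq}^2-\delta_{ep}^2=\eta_e$.

For $w'\ne w$, only the costs change in $Z_{w'}$. So \eqref{Z} gives, within the error allowed in the lemma,
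\[
-T\ln\frac{Z_{w'}(k')}{Z_{w'}(k)}=\frac1N\sum_e\tau_e'(y_e)\eta_e\frac{y_e^{w'}}{d_{w'}} .
\]
Within the same error,
\[
U(x')-U(x)=\frac1N\sum_e\kappa_e\eta_e\Big(\frac12+\sum_{w'\ne w}\frac{y_e^{w'}}{d_{w'}}\Big),
\]
because the increment of $Q$ removes the term $w'=w$. Since $\tau_e'(y_e)=\kappa_e+O(\sqrt\Phi)$, the three contributions cancel.
\end{Proof}

Introduce the symmetric weights and the quadratic form
\[
H(k,k')=\sqrt{\mu(k)\lambda(k,k')\mu(k')\lambda(k',k)},\qquad
\cE(f)=\sum_{\{k,k'\}}H(k,k')\big(f(k)-f(k')\big)^2 .
\]
Let $\cE_\Lambda$ be the same sum over pairs inside a set $\Lambda$. We have $\mu(k)\lambda(k,k')=He^{\omega/2}$. In particular $\sum_{k'}H(k,k')\le CN\mu(k)$.

\begin{lemma}\label{poincare}
{\rm(a)} For all $f$, $\operatorname{Var}_\mu f\le(N/\eps)^C\cE(f)$.

{\rm(b)} For every small fixed $\sigma>0$, the set $\Omega$ is covered by $K\le C_\sigma(\ln N)^{|P|}$ cells $\Lambda$, with each state in at most $C$ cells, such that for all $f$
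\[
\min_a\sum_{k\in\Lambda}(f(k)-a)^2\mu(k)\le C\sigma N\,\cE_\Lambda(f).
\]
The constants $C$ here do not depend on $\sigma$.
\end{lemma}
\begin{Proof}
The function $k\mapsto N\Phi(k/N)$ is convex on $NX$, and it is Lipschitz uniformly in $N$.

(a) Let $k^\circ$ minimize $\Phi$ over $\Omega$. Join $k$ to $k^\circ$ by a simple path of at most $CN$ moves that stays within a bounded distance of the segment $[k,k^\circ]$. To obtain it, round points of the segment at unit spacing to states, connect consecutive ones by shortest sequences of moves, and erase loops. By convexity, $N\Phi\le N\Phi(k/N)+C$ along the path. All moves have rates at least $c\eps/N$, so $H\ge(N/\eps)^{-C}\mu(k)$ along the path. The Cauchy--Schwarz inequality gives $\mu(k)(f(k)-f(k^\circ))^2\le(N/\eps)^C\cE(f)$. Now sum over the at most $N^C$ states $k$.

(b) Partition the nonnegative integers into $\{0\}$ and the dyadic blocks $[2^i,2^{i+1})$. Cut each block into as few intervals of at most $\sigma N$ integers as possible. Choose a route $p_w\in P_w$ for each $w$, and use the other counts $k_q$ as coordinates. A \emph{cell} is a product of our intervals, in these coordinates, that contains a state with $k_{p_w}\ge Nd_w/|P_w|$ for all $w$. For small $\sigma$, every point of a cell is a state with $k_{p_w}\ge cN$. The cells for all choices of $(p_w)$ cover $\Omega$, and their number and overlap are as stated.

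Fix a cell, with $l_q$ points in direction $q$, and ignore the directions with $l_q=1$. On the cell, $\mu$ is proportional to $e^{-N\Phi/T}$ up to bounded factors. We use the weighted Payne--Weinberger inequality \cite{FNT}: if $\psi$ is a positive log-concave weight on a bounded convex domain of diameter $d$, then every Lipschitz $f$ satisfies
\[
\min_a\int(f-a)^2\psi\le(d/\pi)^2\int|\nabla f|^2\psi .
\]
Extend $f$ multilinearly to the unit cubes of the cell. Rescale the convex hull of the cell to a cube of side one, and apply the inequality with $\psi=e^{-N\Phi/T}$.

On each of the original unit cubes, $\psi$ varies by a bounded factor. There $\int(f-a)^2$ is comparable to the sum of $(f-a)^2$ over the corners, and $\int(\partial_qf)^2$ is at most the sum of the squared increments of $f$ in direction $q$. Hence
\[
\min_a\sum_\Lambda(f-a)^2\mu\le C\sum_ql_q^2\sum_{\substack{k,k'\in\Lambda\\ k'=k-\one_{p_w}+\one_q}}\mu(k)\big(f(k')-f(k)\big)^2,
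\]
where $w$ is the correspondence of $q$. These moves have $\lambda(k,k')\ge ck_q\ge cl_q$. Since $l_q\le\sigma N$, we get $l_q^2\mu(k)\le C\sigma NH(k,k')$.
\end{Proof}

Let $u=\ln(\pi_N/\mu)+\mathrm{const}$, with the constant chosen so that $0$ is a $\mu$-median of $u$. Put $\bar\Phi=1+\max_X\Phi$. For $h\in[N^{-1/4},1]$ and $j\in\mathbb Z$ define
\begin{gather*}
\chi_j=\min\{1,\max\{0,u/h-j\}\},\qquad a_j=\mu\big(jh\le u\le(j+1)h\big),\\
\beta=h^{-2}\mu(\Phi>\bar\Phi h^2).
\end{gather*}

\begin{lemma}\label{level}
For all such $h$ and $j$, $\ \cE(\chi_j)\le C(a_j+\beta)/N$.
\end{lemma}
\begin{Proof}
Let $\bar u=jh+h\chi_j$, which is $u$ truncated to $[jh,(j+1)h]$. Consider the moves with $\Delta=\bar u(k)-\bar u(k')>0$. The stationarity relation $\sum_k\pi_N(k)\mathcal L\bar u(k)=0$ is the following sum over these moves:
\[
\sum H\Delta\,\big(e^{u(k)+\omega/2}-e^{u(k')-\omega/2}\big)=0 .
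\]
For such a move, $u(k)\ge\bar u(k)$ and $u(k')\le\bar u(k')$. By the mean value theorem, the bracket is therefore at least $e^t(\Delta+\omega)$ for some $t=t(k,k')\in[jh-1,jh+2]$. Thus
\[
\sum He^t\Delta^2\le\sum He^t\Delta|\omega| .
\]
The terms on the right with $\Delta\ge2|\omega|$ add up to at most half of the left side. In the other terms, $\Delta|\omega|\le2\omega^2$. They also have $0<\Delta<h$, since $\omega=O(1/N)$, so one end of the move lies in the set $V=\{jh<u<(j+1)h\}$. As $\omega$ is antisymmetric, Lemma~\ref{balance} can be applied from that end. We obtain
\[
h^2\cE(\chi_j)\le C\sum_{k\in V}\sum_{k'}H\omega^2\le\frac CN\sum_{k\in V}\big(\Phi(x)+N^{-2}\big)\mu(k)\le\frac{Ch^2}N(a_j+\beta).
\]
\end{Proof}

\begin{lemma}\label{decay}
One can fix $\sigma$ in Lemma~\ref{poincare}, and choose an integer $1\le L\le C\ln(N/\eps)$, so that for all $h\in[N^{-1/4},1]$ and all integers $i\ge0$
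\[
\mu\big(|u|\ge i(2L+1)h\big)\le2\max\{e^{-9L(i-3K)},\ e^L\beta\}.
\]
\end{lemma}
\begin{Proof}
If $f$ vanishes with probability at least $1/2$, then $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$, and so $\mathbb Ef^2\le2\operatorname{Var}f$. We use this fact twice.

Put $M_j=\mu(u\ge jh)$. For $j\ge0$ the function $\chi_j$ vanishes on $\{u\le0\}$. Lemmas~\ref{poincare}(a) and~\ref{level} give, for a suitable $L$,
\begin{equation}\label{global}
M_{j+1}\le2\operatorname{Var}_\mu\chi_j\le e^L\max\{a_j,\beta\}.
\end{equation}

Next, choose a median of $u$ on each cell, with respect to $\mu$ conditioned on that cell. Call $j$ \emph{regular} if the interval $((j-1)h,(j+2)h)$ contains none of these $K$ medians. At most $3K$ indices are not regular. For regular $j$, the function $\chi_{j-1}-\chi_{j+1}$ vanishes on at least half of the mass of every cell, and it equals $1$ where $jh\le u\le(j+1)h$. Summing Lemma~\ref{poincare}(b) over the cells and applying Lemma~\ref{level}, we get
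\begin{equation}\label{local}
a_j\le C\sigma(a_{j-1}+a_{j+1}+\beta)\le e^{-10}\max\{a_{j-1},a_{j+1},\beta\},
\end{equation}
once $\sigma$ is fixed small enough.

Split the nonnegative indices into consecutive blocks of length $2L+1$. Suppose the block starting at $j$ consists of regular indices. Iterating \eqref{local} $L$ times from its centre gives $a_{j+L}\le\max\{e^{-10L}M_j,\beta\}$. Then \eqref{global} gives
\[
M_{j+2L+1}\le\max\{e^{-9L}M_j,\ e^L\beta\}.
\]
At least $i-3K$ of the first $i$ blocks are of this kind, and $M_j$ is nonincreasing. This bounds the upper tail. The inequality of Lemma~\ref{level} keeps its form when $u$ is replaced by $-u$, so the same argument bounds the lower tail.
\end{Proof}

We apply Lemma~\ref{decay} twice. For $h=1$ we have $\beta=0$. Since $2L+1\le3L$,
\[
\mathbb E_\mu e^{2u}\le\sum_{i\ge0}e^{6L(i+1)}\cdot2e^{-9L(i-3K)}\le e^{CKL}.
\]
Now take $h=N^{-1/4}$ and $i=\lceil N^{1/8}\rceil$, and put $t_N=i(2L+1)h$. By \eqref{floor}, $L\le CN^{1/10}$, so $t_N\to0$. By \eqref{tail}, $\beta\le e^{-c\sqrt N}$. Since $K=o(i)$ and $KL=o(\sqrt N)$, the lemma gives
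\[
e^{CKL}\,\mu(|u|\ge t_N)\to0 .
\]
By the Cauchy--Schwarz inequality, $\mathbb E_\mu|e^u-1|\to0$. Finally $\pi_N=e^u\mu/\mathbb E_\mu e^u$, which proves Theorem~\ref{th3}.

\section{Proof of Theorem \ref{th1}}

By Theorem~\ref{th3} it is enough to study the weights $\tilde\nu$. Now $m(j)=\eps/j$ for $j\ge1$. Put $\ell=1+\eps\ln N$, $\ell'=1+\frac\eps2\ln N$, and
\[
\cN=\Big(\frac\eps N\Big)^s(2\pi TN)^{\frac{s-|W|}2}(\ell')^{|R|-s}\prod_{p\notin R}\ \sum_{j\ge0}m(j)e^{-g_pj/T}.
\]
The last product is $1+O(\eps)$, so
\[
\cN\asymp N^{-(s+|W|)/2}\,\ell^{|R|}\,(\eps/\ell)^s .
\]
By \eqref{floor}, any set on which $\Phi$ is bounded away from zero has weight $o(\cN)$.

We need one Gaussian estimate. Let $B\subset P$ meet every $P_w$, and let $A_B$ have independent columns. When the counts outside $B$ are fixed, $k_B$ ranges over part of a translate of the lattice
\[
\mathbb L_B=\Big\{\zeta\in\mathbb Z^B:\ \sum_{p\in B\cap P_w}\zeta_p=0,\ w\in W\Big\}.
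\]
This lattice has rank $|B|-|W|$, and $A$ is injective on it. Use half of the quadratic term in the lower bound \eqref{taylor} to sum over the lattice, and bound the other half by its minimum. This gives
\begin{equation}\label{gauss}
\sum_{k_B}e^{-N\Phi/T}\le CN^{\frac{|B|-|W|}2}\exp\Big(-\frac1T\sum_{p\notin B}g_pk_p-\frac{c\,\mathsf d^2}N\Big),
\end{equation}
where $\mathsf d$ is the distance from $\sum_{p\notin B}k_pA_p-Nb$ to $\operatorname{span}A_B$.

\begin{lemma}\label{away}
Every $z\in X\setminus X^0$ has a neighbourhood of weight $o(\cN)$.
\end{lemma}
\begin{Proof}
We may assume $z\in X^*$. Its support $S$ has $|S|>s$. By Carath\'eodory's theorem, $b$ is a nonnegative combination of at most $\rho(S)$ columns of $A_S$, so $\rho(S)\ge s$. Choose $B\subset S$ such that $A_B$ is a basis of $\operatorname{span}A_S$. It meets every $P_w$, because $d_w>0$.

On the neighbourhood $\{x_p>z_p/2,\ p\in S\}$ we have $\prod_{p\in S}m(k_p)\le C(\eps/N)^{|S|}$. Sum over $k_B$ by \eqref{gauss}, and then over the other counts. Each route of $S\setminus B$ contributes at most $CN$, each route of $R\setminus S$ at most $C\ell$, and each route outside $R$ at most $C$. The weight is therefore at most
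\[
CN^{-(\rho(S)+|W|)/2}\,\ell^{|R|}\,(\eps/\ell)^{|S|}\le C\cN\,\eps/\ell\le C\cN/\ln N .
\]
\end{Proof}

\begin{lemma}\label{near}
Let $v\in X^0$ have support $S$. For small fixed $\alpha>0$, the set $O_\alpha(v)=\{x\in X: x_p<\alpha,\ p\notin S\}$ has weight
\[
\big(1+O(\alpha)+o(1)\big)\,\cN\,\cW_N(v).
\]
All but $o(\cN)$ of this weight lies within distance $C\alpha$ of $v$.
\end{lemma}
\begin{Proof}
As $A_S$ is injective, $|x-v|\le C(|Ax-b|+\alpha)$ on $O_\alpha(v)$. The part with $|Ax-b|>\alpha$ is exponentially small by \eqref{taylor}, which proves the last assertion. So, up to a factor $1+O(\alpha)$ and an error $o(\cN)$, the weight equals
\begin{equation}\label{sum}
\Big(\frac\eps N\Big)^s\frac{e^{-Q(v)/T}}{\prod_{p\in S}v_p}\ \sum_{\substack{0\le k_p<\alpha N\\ p\notin S}}\ \prod_{p\notin S}m(k_p)\ \sum_{k_S}e^{-N\Phi/T}.
\end{equation}
Write $J=J(v)$. The excess $g_p$ is a linear function of $A_p$ that vanishes for $p\in S$, so $J\subset R$.

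We first discard the terms in which $k_p>\sqrt N/\ln N$ for some $p\notin S\cup J$. Apply \eqref{gauss} with $B=S$. If $p\notin R$, the factor $e^{-g_pk_p/T}$ makes these terms negligible. If $p\in R$, fix the other counts outside $S$. Since $A_p\notin\operatorname{span}A_S$, we have $\mathsf d^2\ge c(k_p-t)^2$ for some real $t$. Uniformly in $t$,
\[
\sum_{j>\sqrt N/\ln N}\frac\eps j\,e^{-c(j-t)^2/N}\le\eps(\ln\ln N+C)=o(\ell),
\]
as one sees by treating $j\le\sqrt N$ and $j>\sqrt N$ separately. Each other route of $R\setminus S$ contributes at most $C\ell$, and each route outside $R$ at most $C$. So the discarded terms total $o(\cN)$.

For a remaining term, let $z$ solve $Az=b$ with $z_p=k_p/N$ on $J$ and $z_p=0$ outside $S\cup J$. Then $z=v+O(\alpha)$, so $z$ is bounded away from zero on $S$. In $k-Nz$, transfer the counts outside $S\cup J$ to the routes $p_w\in S$ of their correspondences. This gives
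\[
k=Nz+\zeta+o(\sqrt N),
\]
where $\zeta$ lies in the real span of $\mathbb L_S$. As $k_S$ varies, $\zeta$ runs over part of a translate of $\mathbb L_S$, including all its points with $|\zeta|\le cN$. For bounded $\zeta/\sqrt N$, formula \eqref{taylor} gives
\[
N\Phi=\sum_pg_pk_p+\frac1{2N}\sum_e\kappa_e(\Theta\zeta)_e^2+o(1),
\]
and for all $\zeta$ it gives a Gaussian majorant. The vectors $\one_q-\one_{p_w}$ form a basis of $\mathbb L_S$. Passing from Riemann sums to the Gaussian integral, we get, uniformly over the remaining terms,
\[
\sum_{k_S}e^{-N\Phi/T}=(1+o(1))\,\frac{(2\pi TN)^{(s-|W|)/2}}{\sqrt{D(v)}}\,\exp\Big(-\frac1T\sum_{p\notin R}g_pk_p\Big).
\]

The outer sum in \eqref{sum} now factorizes. Up to factors $1+o(1)$, the routes contribute as follows:
\begin{itemize}
\item a route of $J$ gives $\sum_{j<\alpha N}m(j)\sim\ell$;
\item a route of $R\setminus(S\cup J)$ gives $\sum_{j\le\sqrt N/\ln N}m(j)\sim\ell'$;
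\item a route $p\notin R$ gives $\sum_{j\ge0}m(j)e^{-g_pj/T}$.
\end{itemize}
Since $\ell/\ell'=(2+2\eps\ln N)/(2+\eps\ln N)$, the result is $\cN\cW_N(v)$.
\end{Proof}

The complement in $X$ of the sets $O_\alpha(v)$, $v\in X^0$, is compact. By Lemma~\ref{away} it has weight $o(\cN)$. The numbers $\cW_N(v)$ stay between two positive constants. Letting $N\to\infty$ and then $\alpha\to0$ in Lemma~\ref{near} gives the formula of Theorem~\ref{th1}.

If $\eps\ln N\to0$, all three sums in the list tend to $1=m(0)$. Then the single term of \eqref{sum} with $k_p=0$ for all $p\notin S$ carries a fraction $1-o(1)$ of that sum. This proves the last assertion of the theorem.

\section{Proof of Theorem \ref{th2}}

Now $\eps$ is fixed, constants may depend on it, and $m(j)\sim\eps j^{\theta-1}/\Gamma(1+\theta)$. Let $\Xi$ be the maximum of $\theta|S|-\rho(S)$ over supports, and put
\[
\cN'=N^{(\Xi+\theta|R|-|W|)/2}.
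\]

\begin{lemma}\label{tight}
The total weight $\tilde\nu(\Omega)$ is $O(\cN')$. For every $\delta>0$ there is $M$ such that, for large $N$ and outside a set of weight at most $\delta\cN'$, we have $N\Phi\le M$ and, for some optimal $S$,
\begin{equation}\label{scales}
k_p\ge N/M\quad(p\in S),\qquad \sqrt N/M\le k_p\le M\sqrt N\quad(p\in R\setminus S).
\end{equation}
\end{lemma}
\begin{Proof}
Let $I$ be the least integer with $4^I\ge1+N\sum_wd_w$, so that $2^I\asymp\sqrt N$. Sort the states into classes according to
\[
j=\lfloor N\Phi\rfloor+1\qquad\text{and}\qquad n_p=\lfloor\log_2(k_p+1)\rfloor,\quad p\in R .
\]
The classes with $j>\sqrt N$ have total weight smaller than any power of $N$, and we discard them. Fix a nonempty remaining class, and put $S_i=\{p\in R:n_p\ge i\}$ for $1\le i\le2I$. By \eqref{taylor}, on this class
\begin{equation}\label{shell}
|Ak-Nb|\le C\sqrt{jN},\qquad k_p\le Cj\quad(p\notin R).
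\end{equation}

\emph{Step 1: $S_i$ is a support for all but $C\ln(2j)$ of the indices $i>I$.}
Take a small constant $c_0$ and a large constant $C_0$. Exclude the indices with $2^i<\sqrt{jN}$, those with $2^i>c_0N$, and those for which some $n_p$ lies in $[i,i+C_0]$. For any other $i$, take a state of the class and let $\hat k$ be its restriction to $S_i$. Then $|A\hat k-Nb|\le C2^i\le Cc_0N$.

The columns of $A$ generate finitely many closed cones, and those that miss $b$ are at positive distance from it. So for small $c_0$ the set $\{z\ge0:A_{S_i}z=Nb\}$ is nonempty. Hoffman's bound \cite{Hof} states that every nonnegative $\hat k$ is then within distance $C|A_{S_i}\hat k-Nb|$ of this set, with $C$ depending only on the matrix. All coordinates of $\hat k$ on $S_i$ are at least $2^{i+C_0}$. For large $C_0$ the nearest point of the set is therefore positive on $S_i$, and $S_i$ is a support.

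\emph{Step 2: the weight of a class.}
By successively extending bases, choose $B\subset S_{I+1}$ such that $A_{B\cap S_i}$ is a basis of $\operatorname{span}A_{S_i}$ for every $i>I$. Then
\[
\sum_{p\in B}(n_p-I)=\sum_{i>I}\rho(S_i),\qquad\sum_{p\in R}n_p=\sum_i|S_i| .
\]
By \eqref{shell}, each correspondence has a route in $R$ with $k_p\ge cN$, so $B$ meets every $P_w$. Given the other counts, \eqref{shell} leaves at most $C(jN)^{(|B|-|W|)/2}$ values of $k_B$. A route $p\in R\setminus B$ has at most $2^{n_p}$ possible counts. Also $m(k_p)\le C2^{(\theta-1)n_p}$ for $p\in R$, and the routes outside $R$ contribute at most $Cj^C$. So the weight of the class is at most
\[
Cj^Ce^{-j/T}N^{-|W|/2}\,2^{\Sigma},\qquad
\Sigma=\theta\sum_{i\le I}|S_i|+\sum_{i>I}\big(\theta|S_i|-\rho(S_i)\big).
\]
Let $t$ count the indices $i\le I$ with $S_i\ne R$ together with the indices $i>I$ for which $S_i$ is not an optimal support. By Step~1,
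\[
\Sigma\le I(\theta|R|+\Xi)-ct+C\ln(2j).
\]
Hence the weight of the class is at most $Cj^Ce^{-j/T}2^{-ct}\cN'$.

\emph{Step 3: counting the classes.}
Suppose $t<I$. The sets $S_i$ decrease, and optimal supports are not nested. So exactly one optimal $S$ occurs among the $S_i$ with $i>I$, and it occurs for at least $I-t$ indices. Consequently $2I-t\le n_p\le2I$ for $p\in S$, and $|n_p-I|\le t$ for $p\in R\setminus S$. There are thus at most $C(t+1)^{|R|}$ classes with given $j$ and $t$. This count is trivially true for $t\ge I$ as well.

The series $\sum_{j,t}j^Ce^{-j/T}(t+1)^{|R|}2^{-ct}$ converges, and classes with bounded $j$ and $t$ satisfy \eqref{scales}. Both assertions follow.
\end{Proof}

Fix an optimal $S$ and routes $p_w\in S\cap P_w$. For $p\in P_w\setminus S$ put $f_p=\one_p-\one_{p_w}$. Let $Y$ be a complement of $\ker A_S$ in the space of vectors on $S$ with zero sum over every $P_w$. Then $\dim Y=\rho(S)-|W|$, and $A$ is injective on $Y$. Every state has a unique representation
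\[
k=Nz+\sqrt N\Big(\zeta+\sum_{p\in R\setminus S}t_pf_p\Big)+\sum_{p\notin R}k_pf_p,
\]
with $z$ in the affine hull of $F_S$, $\zeta\in Y$ and $t_p\ge0$. Let $\mathcal D_S(M)$ be the region
\begin{gather*}
z_p\ge1/M\quad(p\in S),\qquad|\zeta|\le M,\\
1/M\le t_p\le M\quad(p\in R\setminus S),\qquad k_p\le M\quad(p\notin R).
\end{gather*}
For large $N$ the regions of different $S$ are disjoint. By Lemma~\ref{tight} and \eqref{taylor}, for large $M$ they contain all the weight except at most $\delta\cN'$.

Fix the counts outside $R$. The triples $(z,\zeta,t)$ then lie on a translated lattice whose fundamental cell has diameter $O(N^{-1/2})$. The volume of this cell is a constant times
\[
N^{-(|S|-\rho(S))-(\rho(S)-|W|)/2-(|R|-|S|)/2}.
\]
By \eqref{taylor}, uniformly on $\mathcal D_S(M)$, the weight $\tilde\nu(k)$ is asymptotic to a constant times
\[
N^{(\theta-1)(|S|+|R|)/2}\ e^{-Q(z)/T}\prod_{p\in S}z_p^{\theta-1}\cdot I_S(\zeta,t)\cdot\prod_{p\notin R}m(k_p)e^{-g_pk_p/T},
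\]
where
\[
I_S(\zeta,t)=\prod_{p\in R\setminus S}t_p^{\theta-1}\ \exp\Big(-\frac1{2T}\sum_e\kappa_e\Big(\Theta\zeta+\sum_{p\in R\setminus S}t_p\Theta f_p\Big)_e^2\Big).
\]
The power of $N$ in the weight, divided by the power of $N$ in the cell volume, is exactly $\cN'$. Moreover $x=z+o(1)$ on $\mathcal D_S(M)$, and $I_S$ does not depend on $z$.

Let $F$ be continuous on $X$. Pass to the limit in the Riemann sums as $N\to\infty$, and then let $M\to\infty$. We obtain
\[
\frac1{\cN'}\sum_kF(x)\tilde\nu(k)\longrightarrow\sum_{S\ \mathrm{optimal}}c_S'\int_{F_S}F(z)\,e^{-Q(z)/T}\prod_{p\in S}z_p^{\theta-1}\,d_Sz,
\]
where $c_S'$ is a positive constant times $\iint I_S\,d\zeta\,dt$. For $F=1$ all these integrals are positive, and they are finite by monotone convergence and the bound $\tilde\nu(\Omega)=O(\cN')$. Dividing by the case $F=1$ and applying Theorem~\ref{th3} proves Theorem~\ref{th2}.

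\end{document}
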